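# A Short Convergence Proof for the Smoothed CVaR Approximation of Stochastic Vector Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

Luo and Zhang proposed a conditional value-at-risk (CVaR) model for stochastic vector variational inequality problems and approximated it by sampling and smoothing. Their setting has a closed convex feasible set, continuously differentiable data, and a random vector with compact support. Their main theorem states that, with probability one, accumulation points of stationary points of the approximation problems are stationary for the model, provided that the multipliers are bounded. We give a short proof of this theorem by averaging the tangent inequality of the smoothing function and taking a limit. Only function values are estimated from the sample, so the scalar strong law of large numbers suffices. No set-valued limit theorem or interchange of expectation and subdifferential is needed. Their theorem on global optimal solutions is obtained along the way.

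## 1. Introduction

Given a closed convex set $X\subseteq\mathbb R^n$ and a mapping $f$, a variational inequality asks for $x^*\in X$ with $(x-x^*)^Tf(x^*)\ge0$ for all $x\in X$. If $f$ depends on a random vector $\xi$, a single point seldom works for almost every realization, and a deterministic model is solved instead. Common choices are the expected value model [1], expected residual minimization [2], and the CVaR model [3].

With several criteria $F_1,\dots,F_m$, one arrives at the stochastic vector variational inequality problem (SVVIP): find $x^*\in X$ such that, almost surely,

$$
\big((x-x^*)^TF_1(x^*,\xi),\dots,(x-x^*)^TF_m(x^*,\xi)\big)\notin-\operatorname{int}\mathbb R^m_+,\qquad\forall x\in X. \tag{1}
$$

Zhao et al. [4] treated (1) by expected residual minimization. Luo and Zhang [5] introduced a CVaR model together with smoothing sample average approximation (SSAA) problems, and proved convergence of global optimal solutions and of stationary points. The latter result [5, Theorem 2] is our subject.

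The proof in [5] constructs a set-valued mapping that joins the smoothed gradients to the subdifferential of the unsmoothed integrand. It verifies upper semicontinuity, passes to the limit by two lemmas of Chen and Lin [3], and interchanges expectation and subdifferential. Related results rest on comparable tools. Shapiro and Xu [6] prove a uniform law of large numbers for set-valued mappings. Xu and Zhang [7] obtain, for smoothed problems, stationarity expressed through the expectation of a subdifferential. A recent short argument for unsmoothed upper-$C^2$ integrands [8, Lemma 2.10] uses Clarke's interchange formula and a hypographical law of large numbers. The strong laws in [9] avoid the interchange under separability or definability assumptions.

Our proof needs none of these tools. The smoothing function is convex with slope between $0$ and $1$. Hence the approximate objectives satisfy a gradient inequality whose error depends on neither the sample nor the smoothing parameter. The stationarity equations already make the gradients converge along a subsequence, so only function values remain to be controlled.

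Passing to the limit in a subgradient inequality is a classical idea. It underlies one direction of Attouch's theorem [10] and its nonconvex extension by Zolezzi [11]; see [12] for related results on smoothing convex composite functions. The closest work on sample averages is that of Davis and Drusvyatskiy [13], who deduce closeness of subdifferential graphs from closeness of function values through Moreau envelopes. They assume weak convexity, which can fail here (Section 6). Our treatment of null sets is the compact case of Varadarajan's argument [14]. The contribution of this paper is a direct proof of the theorem of [5] from these ideas, without invoking the theorems of [10–14].

The following assumptions hold throughout. The set $X$ is nonempty, closed, and convex, and $\xi$ takes values in a compact set $Q\subset\mathbb R^r$. Each $F_j:\mathbb R^n\times Q\to\mathbb R^n$ is continuously differentiable in $x$, meaning that $F_j$ and $\nabla_xF_j$ are continuous on $\mathbb R^n\times Q$. The further assumptions of [5], a density for $\xi$ and differentiability in $\xi$, are not used.

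Section 2 recalls the generalized gradient and the gap function. Section 3 sets up the model and proves convergence of function values. Sections 4 and 5 treat global optimal solutions and stationary points. Section 6 contains an example, and Section 7 concludes.

## 2. Preliminaries

**Definition 1** (see [15]). Let $f$ be a real function that is Lipschitz near $z$. Its Clarke generalized gradient $\partial f(z)$ is the convex hull of all limits of $\nabla f(y)$ along sequences of differentiability points $y\to z$.

The only fact we need from nonsmooth analysis is the equivalence of this definition with the directional one.

**Lemma 1** (see [15, Section 2.1 and Theorem 2.5.1]). *For $f$ Lipschitz near $z$, a vector $v$ belongs to $\partial f(z)$ if and only if*

$$
v^Td\le\limsup_{y\to z,\ t\downarrow0}\frac{f(y+td)-f(y)}{t}\qquad\text{for all }d.
$$

Taking $y=z$, we see that

$$
f(z+d)\ge f(z)+v^Td-o(\|d\|)\quad\Longrightarrow\quad v\in\partial f(z). \tag{2}
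$$

Let $e=(1,\dots,1)^T$ and $\Lambda=\{\lambda\in\mathbb R^m_+:e^T\lambda=1\}$. Fix $C>0$ and a symmetric positive definite matrix $G$, and write $\|x\|_G^2=x^TGx$. Fukushima's regularized gap function [16] for the mapping $\sum_j\lambda_jF_j$ is

$$
g(x,\lambda,\xi)=\max_{y\in X}\Big\{(x-y)^T\sum_{j=1}^m\lambda_jF_j(x,\xi)-\frac C2\|x-y\|_G^2\Big\}. \tag{3}
$$

Writing $y-x$ in the linear term amounts to replacing $F_j$ by $-F_j$ and affects no proof below.

The smoothness of $g$ is well known. Indeed, with $a=C^{-1}G^{-1}\sum_j\lambda_jF_j(x,\xi)$, completing the square gives

$$
g(x,\lambda,\xi)=\frac C2\Big(\|a\|_G^2-\min_{y\in X}\|x-a-y\|_G^2\Big),
$$

and the squared distance to a closed convex set is continuously differentiable. Thus $g$ and $\nabla_{(x,\lambda)}g$ are continuous on $\mathbb R^n\times\mathbb R^m\times Q$.

## 3. The CVaR Model and Its Approximation Problems

Fix a confidence level $\alpha\in(0,1)$ and put

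$$
\kappa=(1-\alpha)^{-1},\qquad z=(x,\lambda,u),\qquad Z=X\times\Lambda\times\mathbb R_+,\qquad \phi(z,\xi)=g(x,\lambda,\xi)-u.
$$

From now on, $\nabla$ without a subscript denotes the gradient in $z$. The model of [5], based on the formula of Rockafellar and Uryasev [17], is

$$
\min_{z\in Z}\ \Theta(z):=u+\kappa\,\mathbb E\big[[\phi(z,\xi)]_+\big], \tag{4}
$$

where $[t]_+=\max\{t,0\}$. The function $\Theta$ is locally Lipschitz on $\mathbb R^{n+m+1}$, because $\nabla\phi$ is bounded on $B\times Q$ for every ball $B$.

For $\mu>0$, let $h_\mu(t)=\mu\ln(1+\exp(t/\mu))$ be the smoothing function of [18]. We have $h_\mu'(t)=1/(1+\exp(-t/\mu))$ and $h_\mu(t)-[t]_+=\mu\ln(1+\exp(-|t|/\mu))$. Therefore

$$
h_\mu\text{ is convex},\qquad 0<h_\mu'<1,\qquad 0\le h_\mu(t)-[t]_+\le\mu\ln2. \tag{5}
$$

Let $\xi^1,\xi^2,\dots$ be independent copies of $\xi$, let $N_k\to\infty$, and let $0<\mu_k\to0$. Write $\mathbb E_k[\psi]=N_k^{-1}\sum_{i=1}^{N_k}\psi(\xi^i)$. The $k$th SSAA problem is

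$$
\min_{z\in Z}\ \Theta_k(z):=u+\kappa\,\mathbb E_k\big[h_{\mu_k}(\phi(z,\cdot))\big]. \tag{6}
$$

Problems (4) and (6) are problems (16) and (25) of [5].

**Lemma 2.** *With probability one, the following holds: whenever $z^k\to z$ in $\mathbb R^{n+m+1}$ along a subsequence of indices, $\Theta_k(z^k)\to\Theta(z)$ along that subsequence.*

*Proof.* By the strong law of large numbers, there is an event of probability one on which $\mathbb E_k[\psi]\to\mathbb E[\psi]$ for each of the countably many monomials $\psi$ in $\xi$, and hence for all polynomials. Polynomials are uniformly dense in the continuous functions on $Q$, and both $|\mathbb E_k[\psi]|$ and $|\mathbb E[\psi]|$ are at most $\max_Q|\psi|$. So on the same event, the convergence holds for every continuous $\psi$.

Now let $z^k\to z$ and take $\psi=[\phi(z,\cdot)]_+$. By (5),

$$
|\Theta_k(z^k)-\Theta(z)|\le|u^k-u|+\kappa\Big(\mu_k\ln2+\max_{\xi\in Q}|\phi(z^k,\xi)-\phi(z,\xi)|+\big|\mathbb E_k[\psi]-\mathbb E[\psi]\big|\Big).
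$$

The right side tends to zero, since $\phi$ is uniformly continuous on compact sets. ∎

The event in Lemma 2 does not depend on $z$, so the lemma applies to points that depend on the sample. In the next two proofs we fix a sample path in this event and argue deterministically.

## 4. Convergence of Global Optimal Solutions

**Theorem 1** ([5, Theorem 1]). *Under the assumptions of Sections 1 and 3, let $z^k$ be a global optimal solution of (6) for each $k$. Then, with probability one, every accumulation point $\bar z$ of $\{z^k\}$ is a global optimal solution of (4).*

*Proof.* Since $Z$ is closed, $\bar z\in Z$. For any $z\in Z$ we have $\Theta_k(z^k)\le\Theta_k(z)$. Along a subsequence with $z^k\to\bar z$, Lemma 2 gives $\Theta(\bar z)\le\Theta(z)$. ∎

## 5. Convergence of Stationary Points

As in [5], let $X=\{x:c(x)\le0,\ l(x)=0\}$, where $c:\mathbb R^n\to\mathbb R^p$ and $l:\mathbb R^n\to\mathbb R^q$ are continuously differentiable. For multipliers $w=(\delta,\beta,\tau,\eta,\zeta)\in\mathbb R^p\times\mathbb R^q\times\mathbb R\times\mathbb R^m\times\mathbb R$, define

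$$
L(z,w)=\delta^Tc(x)+\beta^Tl(x)+\tau(e^T\lambda-1)-\eta^T\lambda-\zeta u.
$$

The feasibility, sign, and complementarity conditions describe the closed set

$$
K=\{(z,w):\ z\in Z,\ \ \delta,\eta,\zeta\ge0,\ \ \delta^Tc(x)=\eta^T\lambda=\zeta u=0\}.
$$

In this notation, the stationarity conditions used in [5] are as follows.

**Definition 2.** A point $z$ is stationary for (6), with multiplier $w$, if $(z,w)\in K$ and

$$
\nabla\Theta_k(z)+\nabla L(z,w)=0. \tag{7}
$$

**Definition 3.** A point $z$ is stationary for (4) if there is $w$ with $(z,w)\in K$ and

$$
0\in\partial_b\Theta(z)+\nabla_bL(z,w)\qquad\text{for each block }b=x,\lambda,u. \tag{8}
$$

Here $\partial_b$ is the generalized gradient in the block $b$, with the other blocks fixed.

**Theorem 2** ([5, Theorem 2]). *Under the assumptions of Sections 1 and 3, and with $X$ as above, let $z^k$ be stationary for (6) with multiplier $w^k$, and suppose that $\{w^k\}$ is bounded. Then, with probability one, every accumulation point $\bar z$ of $\{z^k\}$ is stationary for (4).*

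*Proof.* Pass to a subsequence along which $(z^k,w^k)\to(\bar z,\bar w)$. Then $(\bar z,\bar w)\in K$, and (7) gives

$$
\nabla\Theta_k(z^k)\to v:=-\nabla L(\bar z,\bar w). \tag{9}
$$

Let $\varepsilon>0$, and let $B$ be a closed ball containing all points $z^k+d$ with $\|d\|\le1$. Since $\nabla\phi$ is uniformly continuous on $B\times Q$, the mean value theorem gives $\rho\in(0,1]$ such that

$$
\phi(z^k+d,\xi)-\phi(z^k,\xi)\ge\nabla\phi(z^k,\xi)^Td-\varepsilon\|d\| \tag{10}
$$

for all $k$, all $\xi\in Q$, and all $\|d\|\le\rho$.

Put $s=h_{\mu_k}'(\phi(z^k,\xi))$. The convexity of $h_{\mu_k}$, followed by (10) and $0<s<1$, yields

$$
\begin{aligned}
h_{\mu_k}(\phi(z^k+d,\xi))-h_{\mu_k}(\phi(z^k,\xi))
&\ge s\,\big(\phi(z^k+d,\xi)-\phi(z^k,\xi)\big)\\
&\ge s\,\nabla\phi(z^k,\xi)^Td-\varepsilon\|d\|.
\end{aligned}
$$

Here $s\nabla\phi(z^k,\xi)$ is the gradient of $h_{\mu_k}(\phi(\cdot,\xi))$ at $z^k$. Average over the sample, multiply by $\kappa$, and add the $u$-component of $d$ to both sides. This gives

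$$
\Theta_k(z^k+d)-\Theta_k(z^k)\ge\nabla\Theta_k(z^k)^Td-\kappa\varepsilon\|d\|,\qquad\|d\|\le\rho. \tag{11}
$$

Let $k\to\infty$ with $d$ fixed. By Lemma 2 and (9),

$$
\Theta(\bar z+d)-\Theta(\bar z)\ge v^Td-\kappa\varepsilon\|d\|,\qquad\|d\|\le\rho. \tag{12}
$$

Since $\varepsilon$ was arbitrary, $\Theta(\bar z+d)\ge\Theta(\bar z)+v^Td-o(\|d\|)$. Restricting $d$ to each block in turn and applying (2), we obtain (8) at $(\bar z,\bar w)$. ∎

The following remarks record what else the argument gives. They are not needed for the theorem.

**Remark 1.** Inequality (12) says that $v$ is a Fréchet subgradient of $\Theta$ in all variables together. In particular, (2) also gives the joint condition $0\in\partial\Theta(\bar z)+\nabla L(\bar z,\bar w)$.

**Remark 2.** The bound on the multipliers played no part in (11). Without it, every accumulation point still satisfies

$$
\Theta(z)\ge\Theta(\bar z)-o(\|z-\bar z\|)\qquad\text{as }z\to\bar z\text{ in }Z.
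$$

Indeed, $L(\cdot,w^k)$ is nonpositive on the convex set $Z$ and vanishes at $z^k$. Hence (7) gives $\nabla\Theta_k(z^k)^T(z-z^k)\ge0$ for $z\in Z$. For $\|z-\bar z\|<\rho$, put $d=z-z^k$ in (11) and let $k\to\infty$.

**Remark 3.** The proof also covers a weaker reading of the smoothness hypothesis of [5]. Suppose that $F_j$ is only $C^1$ in $x$ for each $\xi$ and continuous in $\xi$ for each $x$, and retain the boundedness of $\nabla\phi$ on sets $B\times Q$ that is used in [5, (52)].

Then $\Theta$ and all $\Theta_k$ share a Lipschitz constant on each ball, so Lemma 2 follows from (5) and the strong law at rational points $z$. In the proof of Theorem 2, take $B$ centered at the origin with integer radius, and take $\rho$ rational. Let $\omega_B(\rho,\xi)$ be the modulus of continuity of $\nabla\phi(\cdot,\xi)$ on $B$. It is bounded, and it is measurable as a supremum over pairs of rational points. Now (10) and (11) hold with $\varepsilon$ replaced by $\omega_B(\rho,\xi)$ and $\mathbb E_k[\omega_B(\rho,\cdot)]$, respectively. The strong law for these countably many functions gives (12) with $\varepsilon=\mathbb E[\omega_B(\rho,\cdot)]$, which tends to zero with $\rho$ by dominated convergence.

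## 6. An Example

The assumptions of Theorem 2 imply neither differentiability nor weak convexity of $\Theta$ at the limit point.

**Example 1.** Take $n=m=1$, $X=\mathbb R$, $C=G=1$, and $\alpha=1/2$. Let $\xi$ be uniform on $[0,1]$ and let $F_1(x,\xi)=1-\xi|x|^{3/2}$. Then $g=\lambda^2F_1^2/2$.

At $\bar z=(0,1,1/2)$ we have $\phi=0$ and $\nabla\phi=(0,1,-1)$ for every $\xi$. Thus $\nabla\Theta_k(\bar z)=(0,1,0)$, and $\bar z$ is stationary for every SSAA problem, with $\tau=-1$ and $\eta=\zeta=0$. By Theorem 2, it is stationary for (4). However,

$$
\Theta(0,1,u)=\tfrac12+\big|u-\tfrac12\big|,
$$

so $\Theta$ is not differentiable at $\bar z$. Moreover, for fixed $u<1/2$ and small $|x|$,

$$
\Theta(x,1,u)=1-u-|x|^{3/2}+\tfrac13|x|^3.
$$

This function keeps a strict local maximum at $x=0$ after any multiple of $x^2$ is added. Hence $\Theta$ is not weakly convex on any neighborhood of $\bar z$.

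## 7. Conclusions

For continuously differentiable data and a compactly supported random vector, both convergence theorems of Luo and Zhang follow from the convergence of function values in Lemma 2. For global optimal solutions, one takes the limit in the inequality that defines optimality. For stationary points with bounded multipliers, one takes the limit in the gradient inequality (11). Only the properties (5) of the differentiable function $h_\mu$ enter, so the proofs apply to any differentiable smoothing function with those properties.

## References

[1] G. Gürkan, A. Y. Özge, and S. M. Robinson, "Sample-path solution of stochastic variational inequalities," *Mathematical Programming*, vol. 84, pp. 313–333, 1999.

[2] X. Chen and M. Fukushima, "Expected residual minimization method for stochastic linear complementarity problems," *Mathematics of Operations Research*, vol. 30, pp. 1022–1038, 2005.

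[3] X. Chen and G. Lin, "CVaR-based formulation and approximation method for stochastic variational inequalities," *Numerical Algebra, Control and Optimization*, vol. 1, pp. 35–48, 2011.

[4] Y. Zhao, J. Zhang, X. Yang, and G.-H. Lin, "Expected residual minimization formulation for a class of stochastic vector variational inequalities," *Journal of Optimization Theory and Applications*, vol. 175, pp. 545–566, 2017.

[5] M. Luo and K. Zhang, "Convergence analysis of the approximation problems for solving stochastic vector variational inequality problems," *Complexity*, vol. 2020, Article ID 1203627, 2020.

[6] A. Shapiro and H. Xu, "Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions," *Journal of Mathematical Analysis and Applications*, vol. 325, pp. 1390–1399, 2007.

[7] H. Xu and D. Zhang, "Smooth sample average approximation of stationary points in nonsmooth stochastic optimization and applications," *Mathematical Programming*, vol. 119, pp. 371–401, 2009.

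[8] F. Atenas, A. Jofré, P. Pérez-Aros, and D. Torregrosa-Belén, "A proximal subgradient method for nonconvex stochastic optimization under the Kurdyka–Łojasiewicz condition," arXiv:2608.05460, 2026.

[9] L. Tian and J. O. Royset, "Lipschitzian SLLNs for random functions," arXiv:2607.20411, 2026.

[10] H. Attouch, "Convergence de fonctions convexes, des sous-différentiels et semi-groupes associés," *Comptes Rendus de l'Académie des Sciences de Paris*, vol. 284, pp. 539–542, 1977.

[11] T. Zolezzi, "Convergence of generalized gradients," *Set-Valued Analysis*, vol. 2, pp. 381–393, 1994.

[12] J. V. Burke and T. Hoheisel, "Epi-convergent smoothing with applications to convex composite functions," *SIAM Journal on Optimization*, vol. 23, pp. 1457–1479, 2013.

[13] D. Davis and D. Drusvyatskiy, "Graphical convergence of subgradients in nonconvex optimization and learning," *Mathematics of Operations Research*, vol. 47, pp. 209–231, 2022.

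[14] V. S. Varadarajan, "On the convergence of sample probability distributions," *Sankhyā*, vol. 19, pp. 23–26, 1958.

[15] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, NY, USA, 1983.

[16] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Mathematical Programming*, vol. 53, pp. 99–110, 1992.

[17] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *The Journal of Risk*, vol. 2, no. 3, pp. 21–41, 2000.

[18] X. S. Li, "An aggregate function method for nonlinear programming," *Science in China (A)*, vol. 34, pp. 1467–1473, 1991.
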